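# THREE DIRECTIONS PER TASK: THE LIMITS OF BUDGETED PROTECTION IN LINEARIZED CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace protection limits forgetting by forbidding a few update directions, usually those to which past outputs are most sensitive. We determine how far this approach can be improved over a task stream. Our model is linearized: $n$ historical outputs have fixed gradients of norm at most one, and each of $T$ tasks moves the parameters by at most one unit in the free space. Forgetting is the largest squared change of an output. Any rule that selects at most $n/2$ directions from sensitivities alone has worst-case forgetting of order $T^2$. We introduce *Screened Protection*, which stores the gradients and also observes parameter displacements. It adds three directions per task, never releases one, and keeps forgetting at most $8\ln(2n)$ **for every $T$**. With $b$ directions per task, its bound is $(1+o(1))\ln n/\ln b$ as $b$ and $\ln n/\ln b$ grow, and no rule of this kind has a smaller leading constant. For every fixed budget $r\le n/2$, we find the minimax forgetting up to universal constants. The freedom to release directions is worth a factor of order $1+T/r$. Finally, in high dimension and against adaptive tasks, improving on order $T$ requires a constant number of stored bits per gradient entry. These results concern retention at a given rank and do not bound new-task loss.

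## 1 INTRODUCTION

A continual learner can preserve old predictions by confining updates to the orthogonal complement of a protected subspace. Every protected direction is lost to later tasks, so the subspace should be small.

Anonymous (2027) measures this cost and calls its avoidable part a *stability trap*. That paper proposes Budgeted Functional Protection (BFP), which keeps the $r$ leading eigenvectors of a compressed sensitivity statistic $C$. It compares BFP with *growing protection*, which keeps up to 64 new probe directions from every task. The eigenvectors are optimal for one update, leaving worst-case squared output change $\lambda_{r+1}(C)$. The paper leaves open how budgets should be managed over long streams.

One-step optimality says little about this question, because successive displacements can reinforce each other. We ask: *how much retention can a given number of directions buy over a whole stream, and what must a rule do to obtain it?*

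We answer in the fixed-Jacobian model that underlies the BFP statistic. Table 1 summarizes the answer. We make three contributions:

- **A constant number of new directions per task removes the horizon.** Three directions per task keep forgetting at most $8\ln(2n)$ forever. On some streams with $n=128T$ outputs, growing protection with 64 probes per task incurs at least $T^2/4$.
- **Matching lower bounds give the value of release.** We determine the minimax forgetting for all $T$ and all $n\ge2r$, with and without release. The lower bounds hold for randomized rules on streams fixed in advance. Varying the budget over time does not improve the order.
- **Strong compression has a separate limit.** In dimension $d\ge 8rT$, a rule that keeps at most $nd/16$ bits about the gradients cannot beat order $T$ against adaptive tasks. One protected direction already attains this order.

Table 1: **Minimax forgetting with at most $r\le n/2$ protected directions**, up to universal constants. Here $\Lambda=\min\{T,\;1+\ln(n/r)/\ln(1+r/T)\}$.

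| Rule | Forgetting | Result |
|---|---|---|
| Uses sensitivities alone (includes BFP) | $T^2$ | Theorem 4 |
| Keeps at most $nd/16$ bits about the gradients ($d\ge8rT$) | $T$ | Theorem 5 |
| Never releases a direction | $(1+T/r)\Lambda$ | Theorem 4 |
| Unrestricted | $\Lambda$ | Theorem 4 |

## 2 RELATED WORK

**Subspace protection.** OGD protects output gradients (Farajtabar et al., 2020), PCA-OGD keeps their principal components (Doan et al., 2021), and GPM uses activations (Saha et al., 2021). With fixed features, these methods and BFP select directions from sensitivities alone. A-GEM constrains updates with the gradient of a replay loss (Chaudhry et al., 2019). One of our three directions is a reweighted version of that gradient. Xu (2027) proves memory bounds for one protective update, including a gap between individual and average protection. Our memory bound concerns accumulation over many updates.

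**Discrepancy walks.** The closest techniques come from Lovett & Meka (2012) and Levy et al. (2017). The latter keep a walk orthogonal to its position, to the heaviest constraints, to a weighted mean, and to leading eigenvectors of a weighted covariance. Jones & McPartlon (2020) obtain a sharp constant for a spherical version. These analyses essentially give the order $(T/r)\ln(n/r)$ in Table 1 for long streams whose outputs are known at the start. We borrow their exponential weights and their freezing of large coordinates. They need short steps and recompute a large constraint space at each step. Our main bound allows unit steps and adds only a constant number of permanent constraints per step.

**Positional games and robust means.** In a Maker–Breaker game where Breaker starts and takes $b$ points per turn, Breaker can block $n$ sets of size greater than $\ln n/\ln(1+b)$ (Erdős & Selfridge, 1973; Beck, 1982). Theorems 2 and 3 are a Hilbert-space analogue, with arbitrary vectors in place of sets and points. Our greedy step follows their potential strategy. The additional difficulty is that moves can have either sign and can touch every output. We handle it with a duality-and-rounding argument of the kind used in robust mean estimation (Diakonikolas et al., 2020; Depersin & Lecué, 2022).

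## 3 PRELIMINARY STUDY

*Is exact knowledge of sensitivity enough?* Let the historical outputs be the coordinates of $\theta\in\mathbb R^{2r}$, and let every task have the same sensitivity statistic. Task $t$ proposes a unit vector $u_t$ and moves by $P_{t-1}u_t$, where $P_{t-1}$ projects onto the free space.

**Proposition 1 (Repeated tasks defeat sensitivity-only protection).** *Suppose a possibly randomized rule protects at most $r$ directions without using the displacements. For some constant sequence of proposals, one output has expected squared change at least $T^2/4$ after $T$ tasks.*

*Proof.* Each $P_{t-1}$ has trace at least $r$, and its law does not depend on the proposals. Some $i$ therefore satisfies $\mathbb E\sum_t e_i^\top P_{t-1}e_i\ge T/2$. When every proposal is $e_i$, this sum is the change of output $i$. Apply Jensen's inequality. ∎

Taking $r=64T$ covers growing protection with 64 probes per task. By contrast, protect only $\theta_{t-1}-\theta_0$ during task $t$. Pythagoras gives

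$$\|\theta_t-\theta_0\|^2\le t,\qquad\text{and hence}\qquad\|\theta_t-\theta_{t'}\|^2\le4T\quad(t,t'\le T).\tag{1}$$

Observing displacements thus saves a factor of order $T$. Section 4 removes the remaining factor.

## 4 METHOD

### 4.1 OVERVIEW

Screened Protection assigns each output an exponential weight, which rises with its drift and falls as its gradient becomes protected. The rule first *screens* directions that reduce the total weight. It then *centers* the weights with one more constraint. After training, it protects the direction just used. Screening pays in advance for any increase in weight that the task can cause.

### 4.2 LEARNING SETUP AND FORGETTING

Task $t$ moves the parameters from $\theta_{t-1}$ to $\theta_t$ in $\mathbb R^d$. Output $j$ is *registered* at a boundary $\tau_j\ge0$, when the rule receives its gradient $g_j$ with $\|g_j\|\le1$. Finitely many outputs are registered at each boundary. Drift and forgetting are

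$$x_j(t)=g_j^\top(\theta_t-\theta_{\tau_j}),\qquad F=\max_j\ \max_{\tau_j\le t\le T}x_j(t)^2.\tag{2}$$

At boundary $t-1$, the rule selects a subspace $\mathcal U_{t-1}$, whose dimension we call its rank. The task then produces a displacement $\delta_t=\theta_t-\theta_{t-1}$ with

$$\delta_t\perp\mathcal U_{t-1},\qquad\|\delta_t\|\le1.\tag{3}$$

A rule is *growing* if its subspaces are nested. It is *sensitivity-only* if they depend only on registered gradients and random bits.

Our upper bounds are deterministic and allow every adaptive choice satisfying (3). They cover any projected optimizer with bounded displacement per task. Except in Theorem 5, our lower bounds use *fixed streams*: proposals with $\|u_t\|\le1$ are chosen in advance, and $\delta_t=P_{t-1}u_t$. This displacement minimizes $\frac12\|\delta-u_t\|^2$ over the free space, so such tasks belong to the quadratic model of Anonymous (2027, Section 4.6).

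### 4.3 A DRIFT-WEIGHTED STATISTIC

Fix an integer $b\ge3$ and set

$$k=b-2,\qquad a_b=\max\{1/8,\ \ln(k/4)\},\qquad\kappa=1/(4a_b).\tag{4}$$

Output $j$ has a prior weight $w_j>0$, with $\sum_jw_j\le1$, and a scale $\lambda_j>0$. It also has a counter $q_j$, initially zero. To *charge* a vector $v$ means to add $(g_j^\top v)^2$ to every registered counter and then add $v$ to the protected subspace $\mathcal U$.

For each signed output $i=(j,\pm)$, define

$$h_i=\pm\lambda_jg_j,\qquad\psi_i=w_j\exp(\pm\lambda_jx_j-\kappa\lambda_j^2q_j).\tag{5}$$

Let $\mathcal H$ be the span of the registered gradients and $\mathcal F=\mathcal H\cap\mathcal U^\perp$. Let $\mathcal M$ be the set of positive semidefinite matrices with range in $\mathcal F$ and trace at most one. The rule is driven by a truncated sensitivity:

$$\sigma=\max_{M\in\mathcal M}\sum_i\psi_i\min\{1,\ \kappa h_i^\top Mh_i\}.\tag{6}$$

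### 4.4 SCREENING AND CENTERING

Start with $\mathcal U=\{0\}$. At each boundary, register the new outputs and do the following, always using the current values of $\psi$, $\mathcal F$ and $\sigma$.

1. **Screen.** Repeat $k$ times: charge a vector $v\in\mathcal F$ with $\|v\|\le1$ and
$$\sum_i\psi_i\big(1-e^{-\kappa(h_i^\top v)^2}\big)\ge\sigma/4.\tag{7}$$
2. **Center.** Choose $\omega_i\in[0,1]$ such that every $y\in\mathcal F$ with $\|y\|\le1$ satisfies
$$\sum_i\psi_i\big(\omega_i\kappa(h_i^\top y)^2+1-\omega_i\big)\le\sigma.\tag{8}$$
Add $z=\sum_i\psi_i\omega_ih_i$ to $\mathcal U$ without charging it.
3. **Train.** Observe $\delta_t$, update the drifts, and charge the projection $\bar\delta_t$ of $\delta_t$ onto $\mathcal H$.

Lemma 7 shows that the choices (7) and (8) always exist. Each cycle adds at most $b$ directions, all in $\mathcal H$.

### 4.5 HORIZON-FREE RETENTION

**Theorem 2 (Three directions per task suffice).** *Under (2)–(3), Screened Protection is growing and has rank at most $bt$ during task $t$. With suitable scales, it guarantees*

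$$x_j(t)^2\le\frac{\ln(2/w_j)}{a_b}\qquad\text{for all }j\text{ and all }t\ge\tau_j.\tag{9}$$

*For $b=3$ and $n$ outputs, uniform weights give $F\le8\ln(2n)$. For an unbounded sequence of outputs, the weights $w_j=1/(j(j+1))$ give $x_j(t)^2\le8\ln(2j(j+1))$.*

*Proof sketch.* Each screening step lowers $\sum_i\psi_i$ by at least $\sigma/4$. After centering, training raises it by at most $k\sigma/4$. Charged vectors are orthogonal, so $q_j\le1$ at all times. A bounded total weight then bounds every drift (full proof in Appendix B.2).

## 5 LIMITS OF BUDGETED PROTECTION

We consider the optimality of (9) (Q1), the value of release (Q2), compression (Q3), and other retention criteria (Q4). All proofs are in Appendix B. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 5.1 Q1: CAN THE LOGARITHM BE IMPROVED?

**Theorem 3 (Sharp leading constant).** *Let $s\ge b$ be an integer, and suppose $m=\lfloor\ln n/\ln(2s)\rfloor\ge1$. In dimension $ms$, consider any possibly randomized growing rule with rank at most $bt$ during task $t$. Some fixed stream with $m$ tasks and at most $n$ outputs gives*

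$$\mathbb EF\ge m\big(1-\sqrt{b/s}\big)^2.$$

Take $s=\lceil b\ln b\rceil$. When $b$ and $\ln n/\ln b$ tend to infinity, this lower bound and the upper bound (9) with uniform weights are both $(1+o(1))\ln n/\ln b$.

**Takeaway (Q1).** Increasing the number of new directions per task improves worst-case retention only logarithmically.

### 5.2 Q2: WHAT IS RELEASING A DIRECTION WORTH?

Consider a class of rules that know $n,r,T$ and always have rank at most $r$. Define $F^*$ as the supremum over $d$ of the least worst-case expected forgetting in the class, over streams with $T$ tasks and at most $n$ outputs.

**Theorem 4 (Minimax forgetting under a fixed budget).** *For all positive integers $n,r,T$ with $n\ge2r$, let*

$$\Lambda=\min\Big\{T,\ 1+\frac{\ln(n/r)}{\ln(1+r/T)}\Big\}.$$

*Then*

$$F^*_{\rm sensitivity}\asymp T^2,\qquad F^*_{\rm growing}\asymp(1+T/r)\Lambda,\qquad F^*_{\rm all}\asymp\Lambda.$$

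*The lower bounds hold on fixed streams. The last one also holds for rules whose rank is at most $r$ only on average over the $T$ tasks.*

When $r<6T$, these formulas reduce to

$$F^*_{\rm all}\asymp\frac Tr\min\{r,\ln(n/r)\},\qquad F^*_{\rm growing}\asymp\frac{T^2}{r^2}\min\{r,\ln(n/r)\}.\tag{10}$$

**Takeaway (Q2).** Release improves the order only when the stream is much longer than the budget. Adapting the size of the budget cannot improve it further.

### 5.3 Q3: CAN THE HISTORY BE COMPRESSED?

Screened Protection stores every gradient. Suppose instead that all $n$ gradients arrive at boundary 0 and are encoded in $S$ bits. Later choices may depend on this encoding, on free random bits, and on all past displacements.

**Theorem 5 (Memory barrier).** *Let $d\ge8rT$ and $S\le nd/16$. For every such rule of rank at most $r$, some gradients and some adaptive choice of displacements satisfying (3) give $\mathbb EF\ge T/8$. If the rule is deterministic, the stream can be fixed in advance.*

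Equation (1) attains order $T$ without storing any gradient.

**Takeaway (Q3).** When $d\ge8rT$ and $n/r$ is sufficiently large, a modification of BFP that keeps its $O(dr)$ fixed-precision words can improve $T^2$ to $T$, and no further.

### 5.4 Q4: DOES THE BOUND EXTEND TO OTHER RETENTION CRITERIA?

**Corollary 6 (Task statistics and arbitrary seminorms).** *Under (3), each of the following guarantees is achieved, for all $t$, by a growing rule that adds at most $b\ge3$ directions per task.*

*(a) If matrices $C_j\succeq0$ with $\operatorname{tr}C_j\le1$ are registered at boundaries $\tau_j$, then*

$$(\theta_t-\theta_{\tau_j})^\top C_j(\theta_t-\theta_{\tau_j})\le\ln(2j(j+1))/a_b.$$

*(b) If a seminorm $\nu$ on $\mathbb R^d$ is known at the start and $Z$ is a standard Gaussian vector, then*

$$\nu(\theta_t-\theta_0)\lesssim\mathbb E\,\nu(Z)/\sqrt{a_b}.$$

Part (a) covers the unit-trace task statistics of BFP. We make no efficiency claim for either construction.

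**Takeaway (Q4).** For any symmetric convex retention criterion, three directions per task keep an adversarial trajectory within a constant multiple of the mean size of one standard Gaussian perturbation.

## 6 CONCLUSION

In the linearized model, selecting directions by sensitivity alone permits quadratic forgetting. Observing displacements reduces this to linear, and also storing the gradients removes the horizon with three new directions per task. Matching lower bounds determine what a fixed budget can achieve, with or without release. It remains open whether these guarantees can be combined with a bound on new-task loss, or extended to changing Jacobians.

## AI USE STATEMENT

An AI system produced this manuscript, including its proofs. The proofs have not been machine-checked.

## REFERENCES

Anonymous. The stability trap in multimodal foundation model continual learning. Under review at *ICLR*, 2027.

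J. Beck. Remarks on positional games. I. *Acta Mathematica Academiae Scientiarum Hungaricae*, 40, 1982.

A. Chaudhry, M. Ranzato, M. Rohrbach, and M. Elhoseiny. Efficient lifelong learning with A-GEM. In *ICLR*, 2019.

D. Dadush, S. Garg, S. Lovett, and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. arXiv:1612.04304, 2016.

J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*, 50, 2022.

I. Diakonikolas, D. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. In *NeurIPS*, 2020.

T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. In *AISTATS*, 2021.

P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 14, 1973.

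M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. In *AISTATS*, 2020.

C. Jones and M. McPartlon. Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere. In *SODA*, 2020.

A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *IPCO*, 2017.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. In *FOCS*, 2012.

G. Saha, I. Garg, and K. Roy. Gradient projection memory for continual learning. In *ICLR*, 2021.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2027.

## A TECHNICAL DETAILS

### A.1 EXTRA CONSTRAINTS AND EPOCHS

The fixed-budget rules use two further operations, both performed after Step 3 and before the next Step 1. They may add *extra* uncharged vectors from $\mathcal H$ to $\mathcal U$. They may also *reset* $\mathcal U$ to the span of the extra vectors, which starts a new *epoch*. Neither operation changes drifts or counters.

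### A.2 SCOPE

All results assume fixed gradients and exact arithmetic. The rule's choices in (7) and (8) come from the semidefinite program (6) and its dual, but we do not analyze finite precision.

As in the BFP objective, rank is our measure of the cost to learning. Screened Protection stays inside $\mathcal H$, so at a shared state it intercepts no more of any gradient than full historical protection does. A particular task may still need a protected direction. Our bounds are worst-case statements about long streams and make no prediction about the seven-task experiments of Anonymous (2027).

## B PROOFS

### B.1 ROUNDING, DUALITY, AND A SCALAR INEQUALITY

**Lemma 7 (Screening and centering are feasible).** *A vector $v$ satisfying (7) and weights $\omega$ satisfying (8) exist.*

*Proof.* Let $M=\sum_\ell m_\ell f_\ell f_\ell^\top$ attain (6), with orthonormal $f_\ell\in\mathcal F$. For independent uniform signs $\varepsilon_\ell$, put $v=\sum_\ell\varepsilon_\ell\sqrt{m_\ell}f_\ell$. Then $v\in\mathcal F$ and $\|v\|^2=\operatorname{tr}M\le1$.

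Fix $i$, and let $Y=\sqrt\kappa\,h_i^\top v$ and $\mu=\kappa h_i^\top Mh_i$. We have $\mathbb EY^2=\mu$ and $\mathbb EY^4\le3\mu^2$. For $\mu>0$, the inequality $1-e^{-y}\ge y/(1+y)$ and Cauchy–Schwarz give

$$\mathbb E(1-e^{-Y^2})\ge\mathbb E\frac{Y^2}{1+Y^2}\ge\frac{(\mathbb EY^2)^2}{\mathbb E[Y^2(1+Y^2)]}\ge\frac{\mu}{1+3\mu}\ge\frac{\min\{1,\mu\}}4.$$

The resulting bound is trivial for $\mu=0$. Summing with weights $\psi_i$ shows that some choice of signs satisfies (7).

For (8), consider

$$\Psi(\omega,M)=\sum_i\psi_i(\omega_i\kappa h_i^\top Mh_i+1-\omega_i).$$

This function is affine in each argument, and both arguments range over compact convex sets. By (6), $\max_M\min_\omega\Psi=\sigma$. The minimax theorem gives an $\omega$ with $\Psi(\omega,M)\le\sigma$ for all $M\in\mathcal M$. Take $M=yy^\top$. ∎

**Lemma 8 (One-step weight growth).** *For all $y\in\mathbb R$ and $\omega\in[0,1]$,*

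$$e^{y-\kappa y^2}-1\le\omega y+\tfrac k4\big(\omega\kappa y^2+1-\omega\big).$$

*Proof.* Write $a=a_b$ and $\phi(y)=e^{y-\kappa y^2}$. The right side is affine in $\omega$, so it suffices to prove

$$\phi(y)-1\le k/4,\qquad\phi(y)\le1+y+(k/4)\kappa y^2.$$

With $u=1-2\kappa y$, we have $y-\kappa y^2=a(1-u^2)$, so $\phi\le e^a$. This proves the first inequality, because either $e^a=k/4$, or $a=1/8$ and $e^a-1<1/4$.

For the second, suppose first that $a=1/8$, so $\kappa=2$ and $k\kappa/4\ge1/2$. For $y\ge0$, use $y-2y^2\le\ln(1+y)$. For $y\le0$, use $\phi(y)\le e^y\le1+y+y^2/2$.

If instead $e^a=k/4$, then

$$\phi''(y)=(u^2-2\kappa)\phi(y)\le\tfrac k4u^2e^{-au^2}\le\frac{k}{4ea}\le2\cdot\tfrac k4\kappa.$$

Taylor's theorem at zero finishes the proof. ∎

### B.2 THE POTENTIAL BOUND AND PROOF OF THEOREM 2

**Proposition 9 (Weighted drift bound).** *In a run with at most $p$ epochs, the registered outputs satisfy, after every task,*

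$$\sum_jw_je^{-\kappa\lambda_j^2p}\cosh(\lambda_jx_j(t))\le1.\tag{11}$$

*During the $\ell$th task of an epoch, the rank is at most $b\ell$ plus the number of extra vectors.*

*Proof.* Let $\Phi=\sum_i\psi_i$. Registering output $j$ adds $2w_j$ to $\Phi$. We show that Steps 1–3 together do not increase it.

During screening, the weights decrease and $\mathcal F$ shrinks, so $\sigma$ cannot increase. Let $\sigma_*$ be its value after screening. The left side of (7) is exactly the decrease in $\Phi$ from one screening step. Screening therefore lowers $\Phi$ by at least $k\sigma_*/4$.

Since $\mathcal U\subseteq\mathcal H$ and $\delta_t\perp\mathcal U$, we also have $\bar\delta_t\perp\mathcal U$. Thus $\bar\delta_t$ lies in the space $\mathcal F$ used in (8), is orthogonal to $z$, and has norm at most one. Put $y_i=h_i^\top\delta_t=h_i^\top\bar\delta_t$. Step 3 multiplies $\psi_i$ by $e^{y_i-\kappa y_i^2}$. By Lemma 8 and (8), it raises $\Phi$ by at most

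$$z^\top\bar\delta_t+\tfrac k4\sum_i\psi_i(\omega_i\kappa y_i^2+1-\omega_i)\le k\sigma_*/4.$$

Hence $\Phi\le2$ after every task.

Each charged vector has norm at most one, is orthogonal to the current $\mathcal U$, and is then added to $\mathcal U$. The vectors charged within an epoch are therefore pairwise orthogonal. Bessel's inequality gives $q_j\le p$. The two signed copies of output $j$ have total weight $2w_je^{-\kappa\lambda_j^2q_j}\cosh(\lambda_jx_j)$, which proves (11). The rank bound follows by counting. ∎

*Proof of Theorem 2.* Use one epoch and no extra vectors. Set $L_j=\ln(2/w_j)$ and $\lambda_j=2\sqrt{a_bL_j}$, so that $\kappa\lambda_j^2=L_j$. Keep only term $j$ of (11) and use $\cosh y\ge e^{|y|}/2$. This gives $\lambda_j|x_j(t)|\le2L_j$, which is (9). Finally, $a_3=1/8$. ∎

### B.3 PROOF OF THEOREM 3

Divide the coordinates into $m$ cells of size $s$. At boundary 0, register every vector $m^{-1/2}\sum_{t=1}^m\pm e_{i_t}$ with $i_t$ in cell $t$. There are $(2s)^m\le n$ such vectors. Draw the proposals independently, with $u_t$ uniform among the signed coordinate vectors of cell $t$.

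Let $Q_t=I-P_t$, and let $\Pi_t$ project onto cell $t$. Then

$$\theta_m-\theta_0=\sum_tu_t-\xi,\qquad\xi=\sum_tQ_{t-1}u_t.$$

The summands of $\xi$ are martingale differences. Because the rule is growing, $Q_{t-1}\preceq Q_{m-1}$. Therefore

$$\mathbb E\|\xi\|^2=\frac1s\sum_t\mathbb E\operatorname{tr}(\Pi_tQ_{t-1})\le\frac1s\mathbb E\operatorname{tr}Q_{m-1}\le\frac{bm}s.$$

The registered output with gradient $m^{-1/2}\sum_tu_t$ has drift at least $\sqrt m-\|\xi\|$. Thus $\mathbb E\sqrt F\ge\sqrt m(1-\sqrt{b/s})$. Apply Jensen's inequality, and fix the proposals by averaging. ∎

### B.4 UPPER BOUNDS IN THEOREM 4

Every rule has $F\le T^2$. For the other bounds, we first improve $\ln n$ to $\ln(n/r)$.

**Freezing.** For a run with at most $p$ epochs, set

$$w_j=1/n,\qquad L=\ln(4n/r),\qquad\lambda_j=2\sqrt{a_bL/p},\qquad D=\sqrt{pL/a_b}.$$

Whenever $|x_j|\ge D$ after a task, make $g_j$ a permanent extra vector. Its drift is then constant and at most $D+1$ in absolute value. Since $\kappa\lambda_j^2p=L$ and $\lambda_jD=2L$, each frozen output contributes at least $e^L/(2n)=2/r$ to (11). At most $r/2$ outputs are therefore ever frozen. Using $n\ge2r$,

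$$F\le(D+1)^2\lesssim1+\frac{p\ln(n/r)}{a_b}.\tag{12}$$

**Large budgets, $r\ge6T$.** Use one epoch and $b=\lfloor r/(2T)\rfloor$. The rule is growing, its rank is at most $bT+r/2\le r$, and $a_b\gtrsim\ln(1+r/T)$. Thus (12) gives the second entry of $\Lambda$. Protecting all past displacements instead is also a growing rule of rank at most $r$. It makes the displacements orthogonal and gives $F\le T$. The better of the two rules has $F\lesssim\Lambda$.

**Small budgets, $r<6T$, with release.** Here $\ln(1+r/T)\asymp r/T$, so the claims take the form (10). Equation (1) gives $F\le4T$, which suffices if $r<6$ or $r\le\ln(n/r)$.

Otherwise use $b=3$ and epochs of $\ell=\lfloor r/6\rfloor$ tasks. The rank is at most $3\ell+r/2\le r$, and $p=\lceil T/\ell\rceil\le18T/r$. Equation (12) gives $F\lesssim(T/r)\ln(n/r)$.

**Small budgets, without release.** For $r<6$, use $F\le T^2$. Otherwise split the stream into at most $\ell=\lfloor r/6\rfloor$ batches of at most $K=\lceil T/\ell\rceil\le18T/r$ tasks, and change protection only between batches. Treat an output registered inside a batch as registered at its end.

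Batch displacements divided by $K$ satisfy (3). Since $r\ge6\ell$, the large-budget case gives a growing rule with forgetting $\lesssim\min\{r,\ln(n/r)\}$ on this rescaled stream. Incomplete first and last batches add at most $2K$ to any original drift. Hence $F\lesssim K^2\min\{r,\ln(n/r)\}$. ∎

### B.5 LOWER BOUNDS IN THEOREM 4

Proposition 1 handles sensitivity-only rules. Below, all outputs are registered at boundary 0 and the proposals are random. Averaging then yields a fixed stream.

**Lemma 10 (Outputs that detect a coordinate walk).** *Let $d=cs$ for positive integers $c,s$, and let $X$ be the sum of $N\ge c$ independent uniform signed coordinate vectors in $\mathbb R^d$. Suppose $s=1$ or $c=N$. For each integer $1\le m\le c$, there is a set $G$ of at most $4d(2s)^{m-1}$ vectors of norm at most one with the following property. For any random vector $\xi$, possibly dependent on $X$, with $\mathbb E\|\xi\|\le\sqrt N/6$,*

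$$\mathbb E\max_{g\in G}\big(g^\top(X-\xi)\big)^2\ge\frac{mN}{144c}.$$

*Proof.* Divide the coordinates into $c$ cells of size $s$. Define the norm

$$\|x\|_*=\sum_{\rm cells}\ \max_{i\in\rm cell}|x_i|\le\sqrt c\,\|x\|.$$

If $s=1$, each coordinate has second moment $\mu=N/c\ge1$ and fourth moment at most $\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|X_i|\ge\sqrt\mu/2$. If $c=N$, each cell receives exactly one summand with probability at least $1/e$. In both cases $\mathbb E\|X\|_*\ge\sqrt{Nc}/3$. Hence $\mathbb E\|X-\xi\|_*\ge\sqrt{Nc}/6$.

Partition the cells into $\lceil c/m\rceil\le2c/m$ groups of at most $m$ cells. For each group, put into $G$ all vectors $m^{-1/2}\sum\pm e_i$ that use one coordinate from each of its cells. Then $|G|\le2c(2s)^m=4d(2s)^{m-1}$. Selecting the best group gives

$$\max_{g\in G}g^\top x\ge\frac{\sqrt m}{2c}\|x\|_*.$$

Take expectations at $x=X-\xi$ and apply Jensen's inequality. ∎

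**Arbitrary rules, $n\ge1152r$.** Choose

$$N=T,\qquad c=\min\{T,144r\},\qquad s=\lceil144r/c\rceil,\qquad m=\min\Big\{c,\ 1+\Big\lfloor\frac{\ln(n/(1152r))}{\ln(2s)}\Big\rfloor\Big\}.\tag{13}$$

Then $144r\le d\le288r$, either $s=1$ or $c=N$, and $|G|\le n$. Register $G$ and use the summands of $X$ as proposals. We have $\theta_T-\theta_0=X-\xi$, where $\xi=\sum_tQ_{t-1}u_t$. By the martingale property,

$$\mathbb E\|\xi\|^2=\frac1d\sum_t\mathbb E\operatorname{tr}Q_{t-1}\le T/144.$$

Only the average rank enters this estimate. Lemma 10 gives

$$\mathbb EF\gtrsim\frac{mT}c\gtrsim\min\Big\{T,\ \frac Tc\Big(1+\frac{\ln(n/r)}{\ln(2s)}\Big)\Big\}.$$

If $T\ge144r$, then $(c/T)\ln(2s)\asymp r/T\asymp\ln(1+r/T)$. Otherwise $c=T$ and $\ln(2s)\lesssim\ln(1+r/T)$. In both cases $\mathbb EF\gtrsim\Lambda$.

**Arbitrary rules, $2r\le n<1152r$.** Here $\Lambda\lesssim1+T/r$. Register the coordinates of $\mathbb R^{2r}$, and use independent uniform signed coordinate proposals. Then

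$$\mathbb E\|\theta_T-\theta_0\|^2=\frac1{2r}\sum_t\mathbb E\operatorname{tr}P_{t-1}\ge T/2,$$

so $\mathbb EF\ge T/(4r)$.

Also, some $t$ satisfies $\mathbb E\,u_t^\top P_{t-1}u_t\ge1/2$. During that task, the proposed coordinate changes by $u_t^\top P_{t-1}u_t$ in absolute value. Its drift before or after the task is at least half as large, so $\mathbb EF\ge1/16$. Both estimates use only the average rank.

**Growing rules.** For $T<144r$, the preceding bounds suffice. Otherwise use $N=144r$ batches of $K=\lfloor T/N\rfloor\gtrsim T/r$ tasks, followed by zero proposals. Repeat one independent uniform signed coordinate vector $u_i$ throughout batch $i$.

Let $Q^{(i)}$ project onto the protected subspace during the first task of batch $i$. It is independent of $u_i$. Then

$$\frac{\theta_T-\theta_0}K=\sum_i(I-Q^{(i)})u_i-\sum_i\zeta_i,\qquad\zeta_i=\frac1K\sum_{t\in\text{batch }i}(Q_{t-1}-Q^{(i)})u_i.$$

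Each $\zeta_i$ has norm at most one. It lies in the orthogonal increment of the protected subspace during batch $i$. These increments are mutually orthogonal, and at most $r$ of them are nonzero. Hence $\|\sum_i\zeta_i\|\le\sqrt r$.

If $n\ge1152r$, take $d=c=N$, $s=1$, and $m$ as in (13). The error $\xi=\sum_iQ^{(i)}u_i+\sum_i\zeta_i$ satisfies

$$\mathbb E\|\xi\|\le\sqrt{Nr/d}+\sqrt r=\sqrt N/6.$$

Lemma 10 gives $\mathbb EF\ge K^2m/144\gtrsim(T/r)^2\min\{r,\ln(n/r)\}$.

If $n<1152r$, register the coordinates of $\mathbb R^{2r}$. The triangle inequality in $L^2$ gives

$$\big(\mathbb E\|\theta_T-\theta_0\|^2\big)^{1/2}\ge K\big(\sqrt{N/2}-\sqrt r\big)\ge7K\sqrt r.$$

Thus $\mathbb EF\gtrsim K^2$, which is (10) in this range. ∎

### B.6 PROOF OF THEOREM 5

Let $s=\lfloor d/T\rfloor\ge8r$ and $d'=sT\ge8d/9$. Use only the first $d'$ coordinates, divided into $T$ blocks of size $s$. Set $g_j=\varepsilon_j/\sqrt{d'}$ for independent uniform sign vectors $\varepsilon_j$.

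Let $Y$ be the encoding, and condition all information quantities on the rule's random bits. Independence gives $\sum_jI(\varepsilon_j;Y)\le S\ln2$. Some fixed index $j$ therefore satisfies

$$I(\varepsilon_j;Y)\le\frac{d\ln2}{16}\le\frac{d'}{16}.$$

Write $\varepsilon^{(t)}$ for block $t$ of $\varepsilon_j$. Let $R_t$ project onto the image of $\mathcal U_{t-1}$ under restriction to block $t$. Its rank is at most $r$. Choose the displacement supported on block $t$ and given there by

$$\delta_t=(I-R_t)\varepsilon^{(t)}/\sqrt s.$$

It satisfies (3), and

$$x_j(T)=\sqrt T\Big(1-\frac1{d'}\sum_t\|R_t\varepsilon^{(t)}\|^2\Big).\tag{14}$$

Let $R$ be a fixed projector of rank at most $r$, $\varepsilon$ a uniform sign vector, and $Z$ a standard Gaussian vector. Using $\cosh y\le e^{y^2/2}$,

$$\mathbb Ee^{\|R\varepsilon\|^2/4}=\mathbb Ee^{Z^\top R\varepsilon/\sqrt2}\le\mathbb Ee^{\|RZ\|^2/4}\le2^{r/2}.$$

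By induction, $R_t$ is determined by $Y$, the random bits, and the earlier blocks of $\varepsilon_j$. Condition on these and apply the entropy inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^f$, with $\pi$ uniform. This gives

$$\mathbb E\|R_t\varepsilon^{(t)}\|^2\le4I\big(\varepsilon^{(t)};Y\mid\varepsilon^{(1)},\dots,\varepsilon^{(t-1)}\big)+2r.$$

By the chain rule, the sum over $t$ is at most $4I(\varepsilon_j;Y)+2rT\le d'/2$. Equation (14) yields $\mathbb Ex_j(T)\ge\sqrt T/2$, so $\mathbb EF\ge T/4\ge T/8$.

Fix the gradients by averaging. For a deterministic rule, they determine the entire sequence $\delta_t$, which can then serve as a fixed sequence of proposals. ∎

### B.7 PROOF OF COROLLARY 6

**(a)** Diagonalize $C_j=\sum_{\ell=1}^dc_\ell f_\ell f_\ell^\top$, and put $w_j=1/(j(j+1))$. Register the $2^d$ vectors

$$g_\varepsilon=\sum_\ell\varepsilon_\ell\sqrt{c_\ell}f_\ell,\qquad\varepsilon\in\{\pm1\}^d,$$

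each with weight $2^{-d}w_j$ and scale $\lambda_j=2\sqrt{a_b\ln(2/w_j)}$. They have norm at most one, and $\mathbb E_\varepsilon g_\varepsilon g_\varepsilon^\top=C_j$. The function $y\mapsto\cosh\sqrt y$ is convex on $[0,\infty)$, so

$$\mathbb E_\varepsilon\cosh(\lambda_jg_\varepsilon^\top x)\ge\cosh\big(\lambda_j\sqrt{x^\top C_jx}\big).$$

Insert this into (11) with $p=1$, and conclude as in Theorem 2.

**(b)** We use the convex-hull form of the majorizing measure theorem (Talagrand, 2014, Chapter 2). For every seminorm $\nu$ on $\mathbb R^d$, it provides vectors $z_1,z_2,\dots$ such that

$$\nu(x)\le\sup_j|z_j^\top x|,\qquad\|z_j\|\le\frac{C\,\mathbb E\nu(Z)}{\sqrt{\ln(j+1)}},$$

where $C$ is universal. Majorizing measures play a similar role in vector balancing (Dadush et al., 2016).

Choose $J$ so large that $\ln(J+1)\ge a_bd$ and $z_1,\dots,z_J$ span all the $z_j$. At boundary 0, register $z_j/\|z_j\|$ with weight $1/(j(j+1))$ for each nonzero $z_j$ with $j\le J$.

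For these indices, (9) and $2j(j+1)\le(j+1)^3$ give

$$|z_j^\top(\theta_t-\theta_0)|\le C\,\mathbb E\nu(Z)\sqrt{3/a_b}.$$

The vectors $\bar\delta_t$ are pairwise orthogonal and have norm at most one. The projection of $\theta_t-\theta_0$ onto $\mathcal H$ therefore has norm at most $\sqrt d$. For $j>J$, this gives

$$|z_j^\top(\theta_t-\theta_0)|\le\sqrt d\,\|z_j\|\le C\,\mathbb E\nu(Z)/\sqrt{a_b}.$$

Taking the supremum over $j$ completes the proof. ∎
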